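\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\spn}{span}

\title{Decentralized Optimization with Two Edge Changes per Round:\\
A Short Proof of the Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of an average of $L$-smooth, $\mu$-strongly convex
functions held by the nodes of a time-varying network whose gossip matrices have
condition number $\chi$. Metelev, Beznosikov, Rogozin, Gasnikov and Proskurnikov
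showed that first-order methods need
$\Omega(\chi\sqrt{L/\mu}\log(1/\varepsilon))$ communication rounds even when
consecutive graphs differ in only two edges. We give a short, self-contained
proof of their theorem, with its stated constants. The spectral part of the
argument becomes two direct estimates of one quadratic form, and the flow of
information is controlled by a single invariant.
\end{abstract}

\section{Introduction}

This note concerns the problem
\begin{equation}\label{eq:problem}
  \min_{x}\ f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
in which the smooth, strongly convex function $f_i$ is known only to agent $i$.
The agents exchange vectors in synchronous rounds, along the edges of a connected
graph that may change between rounds. The number of rounds needed to reach
accuracy $\varepsilon$ depends on the condition number $\kappa=L/\mu$ of the
functions and on the condition number $\chi$ of the network.

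\medskip
\noindent\textbf{Related Work.}
On a static network the optimal number of rounds has order
$\sqrt{\chi\kappa}\log(1/\varepsilon)$ \cite{scaman}. If the graph may change
arbitrarily, it has order $\chi\sqrt{\kappa}\log(1/\varepsilon)$, and the hard
network is a star with a moving center \cite{kovalev}. Both lower bounds divide
Nesterov's quadratic \cite{nesterov} between two groups of nodes, as in
\cite{arjevani}.

Moving the center of a star alters almost every edge. For a bounded number of edge
changes per round, lower bounds with a power of $\chi$ below one were proved in
\cite{icml}. Metelev et al.\ \cite[Theorem~2]{source} then obtained the full
factor $\chi$ with two changes per round, using weighted Laplacians of two stars
joined through a moving vertex. This network was later used for saddle-point
problems \cite{minmax} and finite sums \cite{finitesum}. Acceleration remains
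possible for suitable Markovian changes \cite[Theorem~1]{source}, and for changes
that are rare or small in operator norm \cite{wave}. We do not treat these upper
bounds.

\medskip
\noindent\textbf{Our contribution.}
We simplify the proof of \cite[Theorem~2]{source} in three places.

First, the condition number is bounded in \cite{source} by choosing a shortest
path for every pair of vertices, weighting each edge by its load, comparing the
result with the complete graph, and applying Gershgorin's theorem. On $n$ vertices
this gives $8n$. We reweight just two edges and estimate the quadratic form
directly. Each end of the spectrum takes one display, and the bound improves to
$3(n+2)$.

Second, we number the nodes so that the network is described by one integer moving
back and forth. The information argument is then one invariant, which covers
communication, gradients and dual gradients together.

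Third, we choose the minimizer first and fit the functions to it. No conversion
between local and global condition numbers is needed.

The trees and their motion are those of \cite{source}, and our weights are, up to
scaling, close to the ones their general rule produces. Heavy edges at a
bottleneck also appear in the dumbbell example of \cite{oz}, and bounding a
spectral gap by Cauchy--Schwarz is classical \cite{ds}. The splitting of the
objective, and the continuity argument that makes the condition number exactly
$\chi$, follow \cite{scaman,source}.

\section{Preliminaries}

\subsection{Smoothness and strong convexity}

As in \cite{source}, the functions are defined on $\ell_2$. We write
$x=(x^{(1)},x^{(2)},\dots)$.

\begin{definition}
A differentiable function $g:\ell_2\to\R$ is \emph{$L$-smooth} if $\nabla g$ is
$L$-Lipschitz, and \emph{$\mu$-strongly convex} if $g-\frac\mu2\norm{\cdot}^2$ is
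convex.
\end{definition}

A quadratic function has both properties if its Hessian lies between $\mu I$ and
$LI$. Its Fenchel conjugate $g^*$ then satisfies $\nabla g^*=(\nabla g)^{-1}$.

\subsection{Laplacians and gossip matrices}

Graphs are undirected, with vertex set $\cV=\{1,\dots,n\}$, and $\one\in\R^n$ is
the vector of ones.

\begin{definition}
A \emph{gossip matrix} of $\cG=(\cV,\cE)$ is a symmetric positive semidefinite
matrix $W$ such that $\ker W=\spn\{\one\}$ and $W_{ij}=0$ for distinct nonadjacent
$i,j$. Its \emph{condition number} $\chi(W)$ is the ratio of its largest
eigenvalue to its second smallest one.
\end{definition}

Given positive edge weights $w_{ij}$, the \emph{weighted Laplacian} of $\cG$ is
the symmetric matrix $W$ with
$z^\top Wz=\sum_{\{i,j\}\in\cE}w_{ij}(z_i-z_j)^2$. It is a gossip matrix whenever
$\cG$ is connected.

\section{Lower bounds}

\subsection{First-order decentralized algorithms}

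We use the model of \cite{kovalev,source}. Node $i$ has a memory
$\cH_i(k)\subseteq\ell_2$, which at time $k=0$ contains only $x_0=0$. Each time
step is of one of two kinds.
\begin{enumerate}
\item In a \emph{local step}, for every $i$,
\[
  \cH_i(k+1)\subseteq\spn\{x,\ \nabla f_i(x),\ \nabla f_i^*(x):\ x\in\cH_i(k)\}.
\]
\item In a \emph{communication round}, $\cH_i(k+1)$ is contained in the span of
the memories, at time $k$, of $i$ and its neighbors. Rounds are numbered
$r=0,1,\dots$, and round $r$ uses the graph $\cG_r$.
\end{enumerate}
The output $x_k$ is any vector in the memory of any node at time $k$. We write
$r(k)\le k$ for the number of rounds completed by time $k$, and $x_*$ for the
solution of \eqref{eq:problem}.

\subsection{Overview of main result}

\begin{theorem}\label{thm:main}
Let $\chi\ge56$ and $L>16\mu>0$. There exist $L$-smooth, $\mu$-strongly convex
functions $f_1,\dots,f_n$, connected graphs $\{\cG_r\}_{r\ge0}$ and weighted
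Laplacians $W_r$ of these graphs such that $\cG_r$ and $\cG_{r+1}$ differ in two
edges, $\chi(W_r)=\chi$ for all $r$, and every first-order decentralized algorithm
satisfies
\begin{equation}\label{eq:main}
  \norm{x_k-x_*}^2\ \ge\
  \left(1-4\sqrt{\frac{\mu}{L}}\right)^{\frac{72\,r(k)}{7\chi}+2}\norm{x_0-x_*}^2
  \qquad\text{for all }k\ge0.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\chi\ge56$ and $L>16\mu>0$. On the same network there are $L$-smooth,
$\mu$-strongly convex functions for which every first-order decentralized
algorithm needs $\Omega(\chi\sqrt{L/\mu}\log(1/\varepsilon))$ rounds to reach
$\norm{x_k-x_*}^2\le\varepsilon\norm{x_0-x_*}^2$.
\end{corollary}

Since $r(k)\le k$, we may replace $r(k)$ by $k$ in \eqref{eq:main}, which gives
the inequality stated in \cite[Theorem~2]{source}.\footnote{Obtaining the constant
$72/7$ takes some care. In the arXiv version of \cite{source}, the tail of
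$\norm{x_*}^2$ is evaluated without squaring the geometric ratio, and the bound
$8n$ is applied with $n$ about half the number of vertices. Each of these steps
affects the exponent by a factor of about two, though not its order. The sharper
bound of Lemma~\ref{lem:spectrum} lets us reach the stated constant.}
To index the graphs by time steps, as is done there, keep the graph fixed during
local steps.

The idea of the proof is that each new nonzero coordinate of the iterates must
travel between the first and the last nodes. The network moves so that it advances
by only one node per round, as on a path with $n$ vertices, while the condition
number stays linear in $n$.

\subsection{An auxiliary lemma for weighted Laplacians}

\begin{definition}
For $1<c<n$, let $T_c$ be the tree with edges $\{1,i\}$ for $1<i\le c$ and
$\{i,n\}$ for $c\le i<n$. We call $c$ the \emph{bridge}.
\end{definition}

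\begin{figure}[ht]
\centering
\begin{tikzpicture}[v/.style={circle,fill,inner sep=1.7pt}]
  \node[v,label=below:{$1$}] (l) at (-2,0) {};
  \node[v,label=below:{$c$}] (c) at (0,0) {};
  \node[v,label=below:{$n$}] (r) at (2,0) {};
  \node[v,label=left:{$2$}] (l1) at (-3.5,0.7) {};
  \node[v,label=left:{$c-1$}] (l2) at (-3.5,-0.7) {};
  \node[v,label=right:{$c+1$}] (r1) at (3.5,0.7) {};
  \node[v,label=right:{$n-1$}] (r2) at (3.5,-0.7) {};
  \node at (-3.5,0.1) {$\vdots$};
  \node at (3.5,0.1) {$\vdots$};
  \draw (l1)--(l)--(l2) (r1)--(r)--(r2);
  \draw[very thick] (l)--node[above]{$w+1$}(c)--node[above]{$w$}(r);
\end{tikzpicture}
\caption{The tree $T_c$, with $w=c(n-c)/n$. Unmarked edges have weight $1$.}
\label{fig:tree}
\end{figure}

\begin{lemma}\label{lem:spectrum}
If $\chi\ge3(n+2)$, then $T_c$ has a weighted Laplacian with condition number
$\chi$.
\end{lemma}

\begin{proof}
Put $a=c$, $b=n-c$ and $w=ab/n$. The weights of Figure~\ref{fig:tree} give
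\[
  z^\top Wz=S+w(z_1-z_c)^2+w(z_c-z_n)^2,\qquad
  S=\sum_{i\le c}(z_i-z_1)^2+\sum_{i>c}(z_i-z_n)^2 .
\]

\emph{Lower estimate.} Let $z\perp\one$ and $h=(az_1+bz_n)/n$. Split $z_i-h$ at
$z_1$ if $i\le c$ and at $z_n$ if $i>c$, and use $(u+v)^2\le3u^2+\frac32v^2$:
\[
  \norm{z}^2\le\sum_i(z_i-h)^2
  \le 3S+\tfrac32\big[a(z_1-h)^2+b(z_n-h)^2\big]
  =3S+\tfrac32w(z_1-z_n)^2\le3\,z^\top Wz .
\]
The last step is $(z_1-z_n)^2\le2(z_1-z_c)^2+2(z_c-z_n)^2$.

\emph{Upper estimate.} Cauchy--Schwarz gives $w(u-v)^2\le bu^2+av^2$, because
$1/a+1/b=1/w$. Also, the squared differences over all unordered pairs in a set $I$
add up to $|I|\sum_Iz_i^2-(\sum_Iz_i)^2\le|I|\sum_Iz_i^2$. This bounds the terms
of $S$ with $i<c$ and those with $i>c$, while the term with $i=c$ is at most
$2\norm{z}^2$. Hence
\[
  z^\top Wz\le a\sum_{i<c}z_i^2+b\sum_{i>c}z_i^2+2\norm{z}^2
  +(bz_1^2+az_c^2)+(bz_c^2+az_n^2)\le(n+2)\norm{z}^2 .
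\]

Thus $\chi(W)\le3(n+2)\le\chi$. Now decrease the weight of $\{c,n\}$ towards zero.
The tree is disconnected in the limit, so the second smallest eigenvalue tends to
$0$, while the largest stays at least $W_{11}\ge1$. By continuity, the condition
number equals $\chi$ at some positive weight.
\end{proof}

\subsection{Counterexample graph sequence}

Given $\chi\ge56$, put
\[
  n=\lfloor\chi/3\rfloor-2,\qquad m=\lceil n/8\rceil,\qquad t=n-2m+1 .
\]
Then $n\ge16$ and $m\ge2$. From $m\le(n+7)/8$ and $3n>\chi-9$ we get
\begin{equation}\label{eq:t}
  t\ge\frac{3n-3}{4}>\frac{\chi-12}{4}\ge\frac{7\chi}{36}.
\end{equation}

Let $\cG_r=T_{c_r}$, where the bridge $c_0,c_1,\dots$ runs periodically through
\[
  \underbrace{m+1,\ m+2,\ \dots,\ n-m+1}_{t\text{ rounds}},\quad
  \underbrace{n-m,\ n-m-1,\ \dots,\ m}_{t\text{ rounds}} .
\]
The bridge always moves by one, and $T_c$ and $T_{c+1}$ differ exactly in the two
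edges $\{c,n\}$ and $\{1,c+1\}$. Lemma~\ref{lem:spectrum} provides the matrices
$W_r$ with $\chi(W_r)=\chi$.

Next, put
\[
  q=1-4\sqrt{\mu/L}\in(0,1),\qquad \beta=\frac nm\cdot\frac{\mu q}{(1-q)^2}.
\]
With the convention that $x^{(0)}$ stands for the constant $1$, define
\[
  f_i(x)=\frac\mu2\norm{x}^2+\frac\beta2\sum_{j\in J_i}\big(x^{(j)}-x^{(j+1)}\big)^2,
  \qquad
  J_i=\begin{cases}
    \{0,2,4,\dots\}, & i\le m,\\
    \varnothing, & m<i\le n-m,\\
    \{1,3,5,\dots\}, & i>n-m.
  \end{cases}
\]
The pairs $\{j,j+1\}$, $j\in J_i$, are disjoint, so the Hessian of $f_i$ lies
between $\mu I$ and $(\mu+2\beta)I$. Since $n/m\le8$,
\begin{equation}\label{eq:smooth}
  \mu+2\beta\le\mu+\frac{16\mu q}{(1-q)^2}=\mu+qL=L+\mu-4\sqrt{\mu L}\le L .
\end{equation}
So every $f_i$ is $L$-smooth and $\mu$-strongly convex.

For $s\ge0$, let $K_s=\{x\in\ell_2:\ x^{(j)}=0\text{ for all }j>s\}$.

\begin{lemma}\label{lem:flow}
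At time $k$, every memory is contained in $K_{s+1}$, where
$s=\lfloor r(k)/t\rfloor$.
\end{lemma}

\begin{proof}
If $p\notin J_i$, then $f_i$ is a function of the first $p$ coordinates plus a
positive definite quadratic form in the others. Hence $\nabla f_i(x)\in K_p$ if
and only if $x\in K_p$, and so both $\nabla f_i$ and $\nabla f_i^*$ map $K_p$ into
itself.

Let phase $s$ consist of the steps $k\to k+1$ with $\lfloor r(k)/t\rfloor=s$. We
show that if all memories lie in $K_s$ when phase $s$ begins, then they lie in
$K_{s+1}$ after each of its steps. They lie in $K_0$ at time $0$, so the lemma
follows by induction.

If $s$ is odd, renumber the nodes by $i\mapsto n+1-i$. For either parity, the
bridge now runs through $c=m+1,\dots,n-m+1$ during the phase, and for each such
$c$ we have $s+1\notin J_i$ if $i<c$, and $s\notin J_i$ if $i\ge c$. With $c$
denoting the bridge of the next round, the invariant is
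\begin{equation}\label{eq:inv}
  \cH_i\subseteq K_{s+1}\ \text{ for } i<c,\qquad
  \cH_i\subseteq K_s\ \text{ for } i\ge c .
\end{equation}
It holds when the phase begins, and local steps preserve it by the first
paragraph. A round on $T_c$ keeps all memories in $K_{s+1}$. It keeps those of the
nodes $i>c$ in $K_s$, because all their neighbors lie in $\{c,\dots,n\}$. This is
\eqref{eq:inv} with $c+1$ in place of $c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It remains to prove \eqref{eq:main}. Each $j\ge0$ belongs to exactly $m$ of the
sets $J_i$, so
\[
  \frac{\partial f}{\partial x^{(j)}}
  =\mu x^{(j)}-\frac{\mu q}{(1-q)^2}\big(x^{(j-1)}-2x^{(j)}+x^{(j+1)}\big),
  \qquad j\ge1 .
\]
All these derivatives vanish when $x^{(j)}=q^j$. Therefore $x_*=(q,q^2,\dots)$. By
Lemma~\ref{lem:flow}, with $s=\lfloor r(k)/t\rfloor$, and by \eqref{eq:t},
\begin{equation}\label{eq:tail}
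  \norm{x_k-x_*}^2\ge\sum_{j>s+1}q^{2j}=q^{2s+2}\norm{x_*}^2
  \ge q^{\frac{72\,r(k)}{7\chi}+2}\norm{x_0-x_*}^2 .
\end{equation}
This proves the theorem. \qed

\begin{proof}[Proof of Corollary~\ref{cor:main}]
If $L\ge36\mu$, use the functions above, for which $q\ge1/3$. Otherwise use the
same construction with $q=1/3$. The value of $q$ mattered only in
\eqref{eq:smooth}, which becomes $\mu+2\beta\le13\mu<L$, so \eqref{eq:tail} still
holds. In both cases $\log(1/q)\le(1-q)/q\le12\sqrt{\mu/L}$. By \eqref{eq:tail},
relative accuracy $\varepsilon\in(0,1)$ requires
\[
  r(k)\ge\frac{7\chi}{72}
  \left(\frac1{12}\sqrt{\frac L\mu}\,\log\frac1\varepsilon-2\right). \qedhere
\]
\end{proof}

\section{Conclusion}

The two-edge lower bound of \cite{source} follows from two elementary facts about
the trees $T_c$. Reweighting the two edges at the bridge puts the nonzero
Laplacian spectrum in $[1/3,\,n+2]$. Moving the bridge by one node per round makes
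new coordinates spread no faster than along a path. The resulting instance does
not depend on the algorithm, and the bound holds however many local steps are made
between rounds. Lemma~\ref{lem:spectrum} does not involve the objective, so it
also applies to other lower bounds built on these trees.

\end{document}
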